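# Master-Worker Computing with Public Counts: the Limits of Punishment and of Majority Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the repeated master-worker game of Fernández Anta, Georgiou, Mosteiro and Pareja. Its $n$ workers have independent private coins and learn, after each round, only how many of them cheated. We determine, as $n\to\infty$, how far two guarantees of that work extend when workers may use arbitrary strategies.

The first concerns peer punishment under the limit of means criterion. Fix the reward $B$, the computing cost $C$ and the penalty $P$ per cheater. Let the master verify with probability $\kappa/(nP)$, where $2C<\kappa<B+C$. If $\kappa>2(B+C)/3$, the known punishment, in which everybody cheats, is optimal up to $O(\ln n/n)$. If $\kappa<2(B+C)/3$, the infimum of a worker's equilibrium payoffs is $(B-C)/2-\kappa/4-(c+o(1))\sqrt{\ln n/n}$, for an explicit $c>0$. This lies strictly between the correlated and the mixed minmax payoffs of a single round.

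The second concerns correctness. Suppose that the expected fraction of cheaters is at most a fixed $p\in(0,1/2)$ after every history of counts. With fresh coins, a majority cheats with probability at most $e^{-nd}$, where $d$ is the Chernoff exponent. Over all strategies, equilibria or not, the worst long-run frequency is $(1+o(1))\ln n/(2nd)$.

## I. Introduction

*Motivation and prior work.* In Internet-based computing, a master sends a task to several untrusted workers. It occasionally verifies their answers, and otherwise accepts the majority. Fernández Anta, Georgiou, Mosteiro and Pareja [1] modeled a long computation of this kind as a repeated game. The master publishes how many answers of each kind it received, so that workers can detect deviations and punish them.

Their analysis rests on two quantities. One is the minmax payoff, which measures the strongest available threat. They compute it for pure strategies when the verification probability has order $1/n$ [1, Lemma 1], and for mixed strategies when that probability is at least a constant [1, Lemma 4]. The other is the probability that a majority cheats, which is exponentially small when workers toss fresh coins [1, Lemma 5].

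This leaves two questions. How much harder can workers punish when verification is rare? And how much correctness survives if workers keep to the agreed cheating rate, but are otherwise unrestricted?

*Our approach.* Neither question can be answered within a single round. The published counts make the workers' private histories dependent, so workers can coordinate in ways that an observer of the counts cannot predict. We measure this ability by the divergence between the fraction of cheaters and its forecast. For $m$ workers, the average divergence is at most about $\ln m/(2m)$.

The main work is a matching construction. A few workers send secret instructions through the low-order digits of the count. In the same rounds, the others follow earlier instructions and determine the high-order digits. The punished worker hears everything and can corrupt every count with its own action. The construction tolerates this.

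*Contribution.* The results are asymptotic in $n$, with the payoff parameters fixed.

- We bound what any strategies can achieve (Section III).
- We show that $m$ workers can make their fraction of cheaters follow, approximately and unpredictably, any distribution that is supported away from 0 and 1 and has divergence at most $(1/2-\varepsilon)\ln m/m$. This holds in all but an $m^{-2/3}$ fraction of the rounds, whatever one further worker does (Section IV).
- We find a threshold inside the verification range of [1, Lemma 1]. Above it, the payoff in that lemma can be lowered by only $O(\ln n/n)$. Below it, the payoff can be lowered by a constant, and we determine the optimum including its second-order term (Theorem 9).
- We show that a bound on the forecast cheating rate limits the frequency of cheating majorities only to $\Theta(\ln n/n)$, and we find the leading constant (Theorem 10).

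*Other related work.* Lehrer [2] showed that signals can create correlation within a repeated game. Gossner and Hörner [3] characterized the signal structures under which the repeated and one-round minmax payoffs always agree. The closest result is the entropy characterization of the minmax by Gossner and Tomala [4], evaluated for two punishers in [5]. It assumes that the punishers observe each other's actions and that the opponent cannot affect the signal. Both assumptions fail here. Work on large games with aggregate signals, such as [6], concerns noisy signals and a fixed discount factor.

The first step of our lower bound is the dependence-balance argument of Hekstra and Willems [7]; see [8] for many-user versions. A related logarithmic gain from feedback is known for Gaussian multiple-access channels [9]. Obtaining secrecy from anonymity is an idea of Alpern and Schneider [10], and key agreement over adder channels is studied in [11]. Our construction adapts soft covering and the likelihood encoder [12], [13], wiretap coding [14], and random coin weighing [15]. We prove the versions that we need. The new parts are their combination against an active opponent and the two tight bounds.

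## II. Model

*The master-workers framework.* There is an odd number $n$ of workers. In each round a worker is honest (action 0) or cheats (action 1). As in [1], all cheaters return the same wrong answer. With probability $p_{\mathcal V}$ the master verifies, rewards the honest workers and fines the cheaters. Otherwise it rewards the majority.

| Here | In [1] | Meaning |
|---|---|---|
| $B$ | $WB_{\mathcal A}$ | reward for an accepted answer |
| $C$ | $WC_{\mathcal T}$ | cost of computing the task |
| $P$ | $WP_{\mathcal C}$ | each caught cheater pays $P$ times the number of cheaters |

We fix $B,C,P>0$ and set
$$p_{\mathcal V}=\frac{\kappa}{nP},\qquad 2C<\kappa<B+C .$$
This is the large-$n$ form of the range in [1, Lemma 1], where the pure minmax payoff is $B-\kappa+O(1/n)$.

Fix a worker $i$. If $s$ of the other $m=n-1$ workers cheat, the expected utility of $i$ is, up to a uniform $O(1/n)$ term,
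$$u(0,s)=B\,\mathbf 1[s\le m/2]-C,\qquad u(1,s)=B\,\mathbf 1[s\ge m/2]-\kappa s/m. \tag{1}$$
We use the constants
$$\kappa^*=\tfrac23(B+C),\quad v^*=\frac{B-C}2-\frac\kappa4,\quad x=\frac{B-C+\kappa/2}{2B},\quad \rho=\sqrt{\frac{x}{1-x}} .$$

*The repeated game framework.* Let $X_t$ be the action of $i$ in round $t$, and let $S_t$ be the number of other cheaters. After the round, all workers learn $S_t+X_t$. A strategy maps private coins and past counts to an action. The coins of different workers are independent.

As in [1, Algorithm 4], payments are not used as an additional signal. One may instead let the master announce whether it verified. Payments then reveal nothing more, and the proofs apply after conditioning on those announcements.

The payoff of a worker is the limit superior of its expected average utility. The *repeated minmax* $v_n$ is the infimum, over the strategies of the others, of the supremum of the payoffs available to $i$. No Nash equilibrium pays $i$ less than $v_n$.

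For correctness there is no distinguished worker, so we take $m=n$ and $X_t=0$. The *forecast* is $p_t=E[S_t\mid S_{<t}]/m$. A strategy profile is *$p$-compliant* if always $p_t\le p$. Let $f_n(p)$ be the supremum, over such profiles, of
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\Pr[S_t>n/2].$$

*Notation.* Logarithms are natural, and distances between distributions are in total variation. We write $h$ for the binary entropy, $H_j$ for the entropy of $\mathrm{Bin}(j,1/2)$, and
$$d(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}.$$
We use standard facts from [16], including Pinsker's inequality $d(a\|b)\ge2(a-b)^2$ and the bounds
$$H(Z)\le\tfrac12\ln\big(2\pi e(\operatorname{Var}Z+\tfrac1{12})\big)\quad\text{for integer-valued }Z, \tag{2}$$
$$\Pr[\mathrm{Bin}(g,b)=y]\ge (2g)^{-1/2}\,e^{-g\,d(y/g\|b)}. \tag{3}$$

## III. Limited Correlation (lower bounds)

We first bound how far the count can stray from its forecast.

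**Lemma 1.** *Suppose that the action $X_{j,t}$ of each worker $j\le m$ is a function of its coins $\omega_j$ and of $S_{<t}$, where $S_t=\sum_jX_{j,t}$. Then, uniformly in $T$,*
$$\Delta:=\frac1T\sum_{t\le T}E\,d(S_t/m\,\|\,p_t)\le\frac{\ln m+\ln\ln m+O(1)}{2m}.$$

*Proof.* Fix a value of $S_{<t}$. Given this value,
$$I(X_{j,t};S_t)=E\,d\big(E[X_{j,t}\mid S_t]\,\big\|\,EX_{j,t}\big).$$
By joint convexity of $d$, the sum over $j$ is at least $m\,E\,d(S_t/m\|p_t)$. Hence
$$Tm\Delta\le\sum_{j,t}I(\omega_j;S_t\mid S_{<t})=\sum_jI(\omega_j;S_{\le T})\le H(S_{\le T}),$$
where the last step uses the independence of the $\omega_j$. In particular, $m\Delta\le\ln(m+1)$.

By Pinsker's inequality, the average of $E\operatorname{Var}(S_t\mid S_{<t})$ is at most $m^2\Delta/2\le m\ln(m+1)/2$. By (2) and concavity, $H(S_{\le T})/T\le\frac12\ln(m\ln m)+O(1)$. Substituting this above proves the claim. ∎

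The next lemma relates the variance of the count to the utility of a best reply.

**Lemma 2.** *Let $S$ be a random variable on $\{0,\dots,m\}$, let $\sigma^2=\operatorname{Var}(S/m)$, and let $\Phi=\max_aE\,u(a,S)$.*

*(a) If $\kappa<\kappa^*$, then $\Phi\ge v^*-\kappa\rho\sigma/2-O(\sigma^2)$.*

*(b) If $\kappa>\kappa^*$, then $\Phi\ge B-\kappa-O(\sigma^2)$.*

*The implied constants depend only on $B,C,\kappa$.*

*Proof.* Put $y=\Pr[S>m/2]$ and $\mu=ES/m-1/2$. From (1),
$$E\,u(0,S)=v^*-B(y-x),\qquad E\,u(1,S)\ge v^*+B(y-x)-\kappa\mu. \tag{4}$$
Averaging gives $\Phi\ge v^*-\kappa\mu/2$. If $\mu>0$, the one-sided Chebyshev inequality gives $1-y\le\sigma^2/(\sigma^2+\mu^2)$, that is,
$$\mu^2(1-y)\le\sigma^2y. \tag{5}$$

(a) We may assume $\Phi<v^*$. Then (4) gives $x<y<x+\kappa\mu/B$. Thus $\mu>0$ and $y<x+\kappa/(2B)$, which is a constant below 1 because $\kappa<\kappa^*$. By (5), $\mu=O(\sigma)$, and so $y=x+O(\sigma)$. Applying (5) again gives $\mu\le\rho\sigma+O(\sigma^2)$.

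(b) We may assume $\Phi<B-\kappa$. Then $\mu>\mu_0:=3/2-(B+C)/\kappa>0$. By (5), $1-y\le\sigma^2/\mu_0^2$. Therefore $E\,u(1,S)\ge By-\kappa\ge B-\kappa-B\sigma^2/\mu_0^2$. ∎

The two lemmas yield the following limits.

**Theorem 3.** *If $2C<\kappa<\kappa^*$, then $v_n\ge v^*-(\kappa\rho/4+o(1))\sqrt{\ln n/n}$. If $\max\{2C,\kappa^*\}<\kappa<B+C$, then $v_n\ge B-\kappa-O(\ln n/n)$. For fixed $0<p<1/2$,*
$$f_n(p)\le(1+o(1))\frac{\ln n}{2n\,d(1/2\|p)}.$$

*Proof.* Worker $i$ learns $S_{<t}$ by subtracting its own actions from the counts. Let it play a deterministic best reply to the conditional distribution of $S_t$. The past counts are then functions of $S_{<t}$, so Lemma 1 applies. By Pinsker's inequality, the average conditional variance of $S_t/m$ is at most $(1+o(1))\ln m/(4m)$. Lemma 2 and Jensen's inequality give the first two claims.

For the third, apply Lemma 1 with $m=n$. If $p_t\le p$ and $S_t>n/2$, then $d(S_t/n\|p_t)\ge d(1/2\|p)$. ∎

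## IV. Counts Help (the construction)

Fix $\alpha,\varepsilon\in(0,1/2)$. A *target* is a random variable $\theta$, possibly depending on $m$, that takes finitely many values in $[\alpha,1-\alpha]$ and satisfies
$$m\,E\,d(\theta\|E\theta)\le(1/2-\varepsilon)\ln m. \tag{6}$$
We make $S_t/m$ track independent copies of $\theta$. The parameters are
$$k=2\big\lceil\tfrac12\sqrt{\ln m}\big\rceil,\quad r=k+1,\quad \eta=r^{-3},\quad q=\lceil\ln^2m\rceil,\quad D=\Big\lfloor\frac m{qk+1}\Big\rfloor,\quad g=(q-3)D.$$
There are $D$ *leaders* and $qD$ *groups* of $k$ workers. Any remaining workers are always honest. Note that $k$ is even, $kg=(1-o(1))m$, and $Dr\le2m/\ln^2m$.

We first fix a large $m$, and then let a code length $L$ grow. In Lemmas 4 and 5, $o(1)$ refers to $L\to\infty$.

The first lemma lets a leader choose short instructions whose combined effect looks memoryless.

**Lemma 4.** *Let $(U_1,\dots,U_g,V)$ be finite random variables, for any $g$, whose distribution $Q$ is invariant under permutations of the $U_j$. Let $\pi$ be a distribution of full support on the alphabet of $U_1$, let $\lambda>0$, and put*
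$$I=\sum_jE[-\ln\pi(U_j)]-H(U\mid V),\qquad K=\lceil e^{L(I+\lambda)/g}\rceil .$$
*For each $j$, draw $K$ words of length $L$ with independent letters from $\pi$. For $a\in[K]^g$, let $c_t(a)$ be the tuple of $t$-th letters of the words indexed by $a$. Choose $M=a$ with probability proportional to $\prod_tQ(c_t(a))/\pi^{\otimes g}(c_t(a))$. Generate $V^L$ by passing the $c_t(M)$ independently through $Q(v\mid u)$. Then, on average over the words:*

*(a) $V^L$ is within $o(1)$ of $L$ independent copies of $V$;*

*(b) there are lists $\mathcal L(v)$ of size at most $2e^{2\lambda L}$ such that $M\in\mathcal L(V^L)$ with probability $1-o(1)$.*

*Proof.* Write $Q(v)$ for the product probability of a sequence $v$. For nonempty $J\subseteq[g]$, let
$$W_J(a,v)=\prod_t\frac{Q(c_{t,J}(a)\mid v_t)}{\pi^{\otimes J}(c_{t,J}(a))},\qquad I_J=|J|\,E[-\ln\pi(U_1)]-H(U_J\mid V).$$
By symmetry, $H(U_j\mid U_{<j},V)$ is nonincreasing in $j$. Hence $I_J\le|J|I/g$. The distribution of $(M,V^L)$ is the normalization of
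$$\nu(a,v)=K^{-g}Q(v)W_{[g]}(a,v).$$

Call $(a,v)$ *typical* if $|\ln W_J-LI_J|\le\lambda L/(2g)$ for all $J$. By the law of large numbers under $Q$, the expected $\nu$-mass of atypical pairs is $o(1)$.

Fix $v$, and consider $K^{-g}\sum_aW_{[g]}(a,v)\mathbf 1[(a,v)\text{ typical}]$. Terms whose indices agree nowhere are independent. If $a$ and $a'$ agree exactly on $J$, the expectation of $W_{[g]}(a',v)$ given the words of $a$ is $W_J(a,v)$. Such pairs form a fraction at most $K^{-|J|}$ of all pairs. The variance of the sum is therefore at most
$$\sum_{J\ne\emptyset}K^{-|J|}e^{LI_J+\lambda L/(2g)}\le2^ge^{-\lambda L/(2g)}.$$
It follows that the marginal $\nu(v)$ satisfies $E\sum_v|\nu(v)-Q(v)|=o(1)$. This proves (a), and shows that the total mass of $\nu$ tends to 1.

For (b), let $\mathcal L(v)=\{a:\nu(a,v)\ge e^{-2\lambda L}Q(v)\}$ if $\nu(v)\le2Q(v)$, and let it be empty otherwise. The size bound is immediate. The sequences with $\nu(v)>2Q(v)$ have expected mass $o(1)$, and for large $L$ every typical pair meets the threshold. ∎

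A *team* consists of one leader and one group, so it has $r$ members. The next lemma lets the leader instruct the group secretly through the sum of their bits.

**Lemma 5.** *Let $r$ be large and $R_1=(H_r-3)/r$. There is a code with at least $e^{LR_1}$ messages for the leader, in which each member privately picks a word in $\{0,1\}^L$. Let $Z^L$ be the sum of these words. Uniformly over the messages:*

*(a) $Z^L$ is within $o(1)$ of $L$ independent $\mathrm{Bin}(r,1/2)$ variables;*

*(b) with probability $1-o(1)$, every member recovers the message from its own word and any sequence that differs from $Z^L$ in at most $2\eta L$ places.*

*Proof.* Let $R_0=(H_r+1/r)/r$. Give each group member $\lceil e^{LR_0}\rceil$ uniformly random words. Give the leader that many words for each of $2\lceil e^{LR_1}\rceil$ messages. Everybody picks uniformly among the available words. Lemma 4, with $r$ independent fair bits, their sum, and $\lambda=1/r$, gives (a) on average.

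The difference $H_j-H_{j-1}$ is the mutual information between one of $j$ fair bits and their sum. By data processing it is nonincreasing, so $H_j$ is concave. Since $d(a\|1/2)\le4(a-1/2)^2$, the difference is at most $1/j$. Consequently
$$H_j-jR_0-R_1\ge1/r\qquad(1\le j\le r-1). \tag{7}$$
Indeed, at $j=r-1$ the left side is at least $R_0-2/r-R_1\ge1/r$. At $j=1$ it tends to $\ln2$. Concavity covers the other values.

A member decodes by searching for words of the other members whose sum, together with its own word, is within $2\eta L$ places of the given sequence. An error requires wrong words for some $j\le r-1$ members, whose sum agrees with the true sum of those members outside $4\eta L$ places.

With probability $1-o(1)$, each such true sum has probability at most $e^{-L(H_j-\eta)}$ under $\mathrm{Bin}(j,1/2)^{\otimes L}$. Each single letter has probability at least $2^{-r}$. A given wrong choice therefore matches with probability at most
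$$e^{-L(H_j-\eta-4\eta r-h(4\eta))}=e^{-L(H_j-O(r^{-2}))}.$$
For fixed $r$ there are $O(e^{L(jR_0+R_1)})$ wrong choices, so (7) gives (b) on average. Finally, fix words that do at least as well as the average, and keep the better half of the messages. ∎

All $D$ teams must use the same count at once. Given $A\in\{\pm1\}^{N\times D}$, let each member of team $\ell$ repeat one bit for $N$ rounds, complementing it in round $t$ if $A_{t\ell}=-1$. If the teams' bit sums form the vector $z$, they contribute
$$G_t(z)=Dr/2+\sum_\ell A_{t\ell}(z_\ell-r/2)$$
cheaters in round $t$. The next lemma shows that worker $i$ can then disturb only one team at a time.

**Lemma 6.** *Let $Z$ have $D$ independent $\mathrm{Bin}(r,1/2)$ coordinates. There is a matrix $A$ with $N=(2+o(1))DH_r/\ln m$ rows, and a decoder that estimates $Z$ and always marks at most one coordinate, such that:*

*(a) with probability at least $1-D^{-1/4}$, the vector $Z$ is such that on every input $G(Z)+b$, with $b\in\{0,1\}^N$, all unmarked coordinates are estimated correctly;*

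*(b) $H(G(Z))\ge N(\frac12\ln m-O(\ln\ln m))$.*

*Proof.* Let $\Gamma$ be the set of vectors of probability at least $e^{-DH_r-D^{2/3}}$. Then $|\Gamma|\le e^{DH_r+D^{2/3}}$, and Chebyshev's inequality gives $\Pr[Z\notin\Gamma]\le r^2D^{-1/3}$. Put
$$s_0=\frac D{\ln^3m},\qquad N=\Big\lceil\frac{DH_r+2D^{2/3}}{\ln(\sqrt{s_0}/3)}\Big\rceil,$$
and choose $A$ uniformly at random. Call $Z$ *good* if:

- $Z\in\Gamma$;
- no two columns of $A$ are equal or opposite;
- every $z\in\Gamma$ with $\|A(z-Z)\|_\infty\le1$ has $\|z-Z\|_1\le1$.

A randomly signed sum of $s$ nonzero integers takes any given value with probability at most $\binom s{\lfloor s/2\rfloor}2^{-s}\le s^{-1/2}$ [17]. So the vectors differing from $Z$ in at least $s_0$ coordinates violate the third condition with total probability at most $|\Gamma|(3/\sqrt{s_0})^N\le e^{-D^{2/3}}$.

There are $e^{O(D/\ln^2m)}$ other vectors. If $\|z-Z\|_1\ge2$, an entry of $A(z-Z)$ lies in $[-1,1]$ with probability at most $3/4$. This is clear if only one coordinate differs, and otherwise follows by fixing all but two of the relevant signs. Since $N\ge D/\ln m$, these vectors contribute $e^{-\Omega(N)}$.

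The second condition fails with probability at most $D^22^{-N}$. Hence some fixed $A$ makes $Z$ good with probability at least $1-D^{-1/4}$.

The decoder lists all $z\in\Gamma$ for which the input minus $G(z)$ lies in $\{0,1\}^N$. If $Z$ is good, it is listed, and any other listed $z$ differs from it by $\pm1$ in one coordinate. Then $A(z-Z)$ is a signed column of $A$, and it must equal $2b-\mathbf 1$. So there is at most one such $z$. The decoder outputs a listed vector, and marks the coordinate where the two differ if there are two. On lists of any other form it outputs zero and marks nothing. This proves (a).

A good $Z$ is the only vector in $\Gamma$ with its value of $G$. Fano's inequality gives $H(G(Z))\ge DH_r-1-D^{3/4}\ln(r+1)$, and (b) follows from the choice of $N$. ∎

We now specify the instructions. Let $\xi$ be uniform on $\{1,\dots,\lceil\sqrt g\rceil\}$ and independent of $\theta$. Put
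$$Y=\big\lfloor(m\theta-Dr/2)/k\big\rfloor+\xi .$$
For large $m$ we have $0<Y<g$. Take $N$ independent copies $(\theta_t,\xi_t,Y_t)$. For each $t$, choose a uniformly random subset of $[g]$ of size $Y_t$. Let $U_j\in\{0,1\}^N$ record which subsets contain $j$. With an independent $Z$ as in Lemma 6, set
$$V=\big(kY_t+G_t(Z)\big)_{t\le N}. \tag{8}$$
Apply Lemma 4 to $(U,V)$ with $\lambda=1$ and $\pi=\mathrm{Bernoulli}(\bar p)^{\otimes N}$, where $\bar p=EY/g$. Fix words for which both of its conclusions hold.

The next lemma shows that instructions can be delivered faster than they are used.

**Lemma 7.** *For large $m$, and then large $L$, we have $K^q\le e^{LR_1}$.*

*Proof.* Given $Y^N$, the variable $U$ is uniform and independent of $V$. Hence (3) gives
$$I\le N\big(g\,E\,d(Y/g\|\bar p)+\tfrac12\ln(2g)\big)-H(Y^N\mid V).$$
Conditioning also on $\theta^N$,
$$H(Y^N\mid V)\ge H(\xi^N)+H(G(Z))-H(k\xi^N+G(Z)).$$
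Each coordinate of $k\xi^N+G(Z)$ has variance at most $2km$. By (2) and Lemma 6(b), the right side is at least $N(\frac12\ln g-O(\ln\ln m))$. Thus
$$I\le N\big(g\,E\,d(Y/g\|\bar p)+O(\ln\ln m)\big).$$

The ratio $d(a\|b)/(a-b)^2$ extends to a positive continuous function on $(0,1)^2$. Moreover, $Y/g=\theta+o(1)$ uniformly, and $Y/g-\bar p=\frac m{kg}(\theta-E\theta)+O(g^{-1/2})$. Therefore
$$\sqrt{g\,d(Y/g\|\bar p)}\le(1+o(1))\sqrt{g\,d(\theta\|E\theta)}+O(1).$$
Take $L^2$ norms, and use (6), $g\le m/k$ and $\ln\ln m=o(\ln m/k)$. This gives $I\le N(1/2-\varepsilon+o(1))\ln m/k$. Substituting the value of $N$,
$$q(I+1)/g\le(1-2\varepsilon+o(1))H_r/k<R_1,$$
since $H_r\to\infty$. The claim follows. ∎

Time is divided as follows.

- A *block* has $N$ rounds.
- A *phase* has $L$ blocks, followed by $5L$ *disclosure rounds*.
- A *session* has $q$ phases.
- An *epoch* has $D$ sessions, one directed by each leader.
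- A *cycle* has $m$ epochs.

In phase $\phi\in[qD]$ of an epoch, leader $\ell$ forms team $\ell$ with group $\phi+\ell\pmod{qD}$. So each leader meets each group once per epoch. A group is *free for $\ell$* if it belongs to no team during session $\ell$. A session involves $D+q-1\le2D$ groups in teams, so at least $g+D$ groups are free for $\ell$.

**Algorithm 1** (one cycle). Workers with no prescribed action are honest.

1. At the start of an epoch, leader $\ell$ samples $q$ independent tuples $M\in[K]^g$ as in Lemma 4, one for each phase of session $\ell$ in the next epoch. *Role $j$* is the list of their $j$-th coordinates. By Lemma 7, a role fits in one message.
2. In each phase, leader $\ell$ takes its first unassigned role as its message, provided that one exists and its current group is free for $\ell$. Otherwise it takes a dummy message.
3. Every team member picks its word from Lemma 5. It plays one bit of that word per block, complemented according to $A$.
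4. A session is *regular* if all its $g$ roles were assigned in the preceding epoch. In each phase of a regular session, all $k$ holders of role $j$ play word number $M_j$ of codebook $j$, one letter per block.
5. In the disclosure rounds of such a phase, the role holders publish $M$, as described below.
6. Everybody subtracts the role holders' actions from the counts, and decodes each block by Lemma 6. A team's transmission is *void* if its coordinate is marked in more than $\eta L$ blocks. Otherwise the group decodes it, and the role it carries, if any, is assigned to that group.

If a decoding step fails, the worker continues with a default value.

Step 5 works as follows. Since $k$ is even, $S_t\equiv\sum_\ell Z_\ell+r\,|\{\ell:A_{t\ell}=-1\}|\pmod2$ throughout a block. The announced count is $S_t$ or $S_t+1$. So one unknown bit per block determines every $S_t$, and the phase has at most $2^L$ candidate sequences. The union of their lists from Lemma 4 is public, and has at most $2^{L+1}e^{2L}\le2^{4L}$ tuples.

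The groups announce $M_1,\dots,M_g$ in turn. Suppose that $\Lambda_j$ tuples of the union agree with $M_1,\dots,M_j$. By Kraft's inequality, group $j$ can use a prefix code of length $\lceil\log_2(\Lambda_{j-1}/\Lambda_j)\rceil$. The lengths sum to at most $4L+g\le5L$. To send a bit, all $k$ members play it. The count is then in $\{0,1\}$ or in $\{k,k+1\}$, so worker $i$ cannot alter the bit.

The following theorem states what the algorithm achieves.

**Theorem 8.** *Fix $\alpha,\varepsilon\in(0,1/2)$, and let $m$ be large. For every target $\theta$ and every $\tau>0$, there are $T$ and $T$-round strategies of the $m$ workers with the following property. Whatever worker $i$ does, $(S_t,X_t)_{t\le T}$ is within distance $\tau$ of an ideal process that has auxiliary variables $\theta_t$ and $\chi_t\in\{0,1\}$ such that:*

*(i) $\theta_t$ is distributed as $\theta$, and is independent of $(S_{<t},X_{\le t},\chi_t)$;*

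*(ii) $\chi_t=0$ in at most $Tm^{-2/3}$ rounds;*

*(iii) always $|S_t-m\chi_t\theta_t|\le m/\ln m$;*

*(iv) $\Pr[\chi_t=1,\ |S_t-m\theta_t|>w]\le1/m$, where $w=\sqrt m\,(\ln m)^{1/3}$.*

*Proof.* Run one cycle of Algorithm 1. The number of phases does not depend on $L$. We modify the process twice. Each modification costs $o(1)$ in distance as $L\to\infty$, uniformly over the strategies of $i$.

First, replace each team's sum sequence by fresh independent $\mathrm{Bin}(r,1/2)$ variables. Let every disclosure and every non-void transmission succeed by definition. If $M$ is not in the public union of lists, let the $m$ workers be honest in the disclosure rounds.

In this process, everything public before a phase is a function of earlier sum sequences, tuples already played, and the coins of $i$. The tuple of the current phase is independent of all these. Thus, in a phase of a regular session, the values of $S_t$ in the blocks are independent of the past and have the distribution of $V^L$ in Lemma 4.

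Couple this process with the real one, phase by phase. They agree unless one of the following occurs:

- the coupling of Lemma 5(a) fails;
- the decoding guarantee of Lemma 5(b) fails;
- more than $\eta L$ blocks of a phase fail the guarantee of Lemma 6(a);
- a tuple is missing from its list in Lemma 4(b).

Indeed, outside these events disclosure is correct, and a non-void transmission has at most $2\eta L$ errors. Each event has probability $o(1)$. For the third, this follows from $D^{-1/4}<\eta$ and the law of large numbers.

Second, in each phase of a regular session, replace $V^L$ by $L$ independent copies of (8), together with their variables $\theta_t$. Then draw the tuple and the sum sequences from their conditional distribution given $V^L$ in the first modified process, arbitrarily if it is undefined. This is legitimate because they affect nothing before that phase. By Lemma 4(a), it costs $o(1)$.

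This defines the ideal process. Set $\chi_t=1$ in the blocks of regular sessions. Elsewhere set $\chi_t=0$ and draw $\theta_t$ independently. Property (i) holds by construction.

For (ii), each block has at most one mark, so an epoch has at most $qD/\eta$ void transmissions. A leader meets at least $g+D$ free groups, so it fails to assign its roles only if more than $D$ of its transmissions are void. At most $q/\eta$ leaders fail per epoch. Counting also the first epoch and the disclosure rounds, the fraction of rounds with $\chi_t=0$ is at most
$$\frac1m+\frac q{\eta D}+\frac5N\le m^{-2/3}.$$

If $\chi_t=0$, then $S_t\le Dr$. If $\chi_t=1$, then (8) gives
$$|S_t-m\theta_t|\le2\sqrt{km}+|G_t-Dr/2|,$$
where $G_t\sim\mathrm{Bin}(Dr,1/2)$. This gives (iii). By Hoeffding's inequality, the last term exceeds $\sqrt m$ with probability at most $2e^{-\ln^2m}$, which gives (iv). ∎

## V. Tight Bounds

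### A. Punishment

**Theorem 9.** *Fix $B,C,P>0$ and $2C<\kappa<B+C$. Let $p_{\mathcal V}=\kappa/(nP)$, and let $n\to\infty$ through odd values.*

*(a) If $\kappa<2(B+C)/3$, then*
$$v_n=\frac{B-C}2-\frac\kappa4-\left(\frac\kappa4\sqrt{\frac{2B-2C+\kappa}{2B+2C-\kappa}}+o(1)\right)\sqrt{\frac{\ln n}n}.$$
*For large $n$, $v_n$ is the infimum of the payoffs of worker $i$ over all Nash equilibria.*

*(b) If $\kappa>2(B+C)/3$, then $v_n=B-\kappa+O(\ln n/n)$.*

*Proof.* Theorem 3 gives both lower bounds. For the upper bound in (b), let all other workers always cheat.

For (a), fix $\varepsilon\in(0,1/2)$ and put
$$\delta=(1-2\varepsilon)\sqrt{\frac{\ln m}{4m\,x(1-x)}},\qquad y=x+\frac{\kappa x\delta}{2B}.$$
Let $\theta$ equal $1/2-2w/m+\delta$ with probability $y$, and $1/2-2w/m$ otherwise. Note that $w/m=o(\delta)$. We have
$$m\,E\,d(\theta\|E\theta)=(2+o(1))\,m\,y(1-y)\delta^2=\big(\tfrac12(1-2\varepsilon)^2+o(1)\big)\ln m,$$
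so (6) holds. Let the other workers repeat the strategies of Theorem 8, with $\tau=1/m$ and fresh coins in each cycle.

Both values of $m\theta$ are at distance at least $2w$ from $m/2$. By (ii) and (iv), replacing $S_t$ by $m\theta_t$ in (1) changes the expected average utility by $O(w/m+m^{-2/3})=o(\delta)$. By (i), $X_t$ is independent of $\theta_t$. Against $m\theta_t$, honesty earns
$$v^*-B(y-x)=v^*-\kappa x\delta/2,$$
and cheating earns
$$v^*+B(y-x)-\kappa(y\delta-2w/m)\le v^*-\kappa x\delta/2+o(\delta).$$
Since $\kappa x\delta/2=(1-2\varepsilon)(\kappa\rho/4)\sqrt{\ln m/m}$ and $\varepsilon$ is arbitrary, the formula follows.

It remains to construct equilibria. The inequalities $2C<\kappa<\kappa^*$ imply $B>2C$, and hence $\kappa<2(B-C)$. So $0<v_n<B-C$ for large $n$. Take any $v'\in(v_n,B-C)$. Let the others be honest, and let $i$ cheat on a fixed schedule that gives it average utility $v'$. Such a schedule exists because a lone cheater has negative utility. Any unexpected count starts a punishment that holds $i$ below $v'$.

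Worker $i$ gains nothing by deviating. Every other worker earns $B-C$ in each round. Since $\kappa>2C$, this is the largest utility in the game for large $n$. So the profile is a Nash equilibrium. ∎

In case (a), $v_n$ differs from all the usual one-round values when $n$ is large.

- The pure minmax $B-\kappa+O(1/n)$ is higher by a constant.
- Independent punishers have $\sigma^2\le1/(4m)$. By Lemma 2, the mixed minmax is at least $v^*-O(n^{-1/2})$, which exceeds $v_n$.
- Punishers with a shared secret coin could choose $S=m$ with probability $y'=(B-C+\kappa/2)/(2B-\kappa/2)>x$, and $S=m/2-1$ otherwise. So the correlated minmax is at most $v^*-B(y'-x)+O(1/n)$, which is lower by a constant.

For example, take $B=1$, $C=0.1$ and $\kappa=0.4$. The pure minmax tends to $0.6$, and a shared coin achieves about $0.289$. The repeated minmax is $0.35-(c+o(1))\sqrt{\ln n/n}$, with $c\approx0.111$.

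### B. Correctness

**Theorem 10.** *For every fixed $0<p<1/2$,*
$$f_n(p)=(1+o(1))\frac{\ln n}{2n\,d(1/2\|p)}.$$

*Proof.* Theorem 3 gives the upper bound. For the lower bound, fix small $\gamma,\varepsilon>0$. Let $\theta=1/2+\gamma$ with probability
$$\beta=\frac{(1/2-\varepsilon)\ln n}{n\,d(1/2+\gamma\,\|\,p-2\gamma)},$$
and let $\theta=p-2\gamma$ otherwise. The function $b\mapsto E\,d(\theta\|b)$ is minimized at $E\theta$. Comparing with $b=p-2\gamma$ shows that (6) holds for $m=n$.

Apply Theorem 8 with $X_t=0$ and $\tau=n^{-2}$. In the ideal process, (i)–(iii) show that a majority cheats with average probability at least $\beta(1-n^{-2/3})$. They also show that every forecast is at most $E\theta+1/\ln n\le p-\gamma$.

We must make the real process compliant after every history. Let $t^*$ be the first round whose real forecast exceeds $p$. Whether $t^*=t$ is determined by $S_{<t}$. Consider the variable that equals $S_{t^*}/n-p+\gamma$ if $t^*\le T$, and 0 otherwise. It is a function of $S_{\le T}$ with values in $[-1,1]$. Its real expectation is at least $\gamma\Pr[t^*\le T]$, and its ideal expectation is at most 0. Hence $\Pr[t^*\le T]\le2\tau/\gamma$.

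Let all workers be honest from round $t^*$ to the end of the cycle, and repeat cycles with fresh coins. This profile is $p$-compliant, and a majority cheats with frequency at least $\beta(1-n^{-2/3})-O(n^{-2})$. Since $\gamma$ and $\varepsilon$ are arbitrary, the claim follows. ∎

A master that verifies with probability $p_{\mathcal V}$ accepts a wrong answer in a $1-p_{\mathcal V}$ fraction of these rounds. Thus the exponential guarantee of [1, Lemma 5] needs the workers' choices to be independent within each round. It does not follow from independent private coins and a bound on the forecast. We do not claim that the profile above is an equilibrium.

## VI. Conclusions

The counts that let workers monitor each other also let them coordinate in secret. We determined the asymptotic extent of this coordination. It fixes the strongest peer punishment under rare verification, and the worst frequency of cheating majorities at a given forecast rate.

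The bounds of Section III hold for every horizon. The construction uses long random codes and a large number of workers, so it shows what is possible and is not a practical protocol. It remains open how many rounds are needed to approach the bounds. We have also not determined the second-order term of $v_n$ at $\kappa=2(B+C)/3$, or its exact order above that threshold.
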